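# When is a nonlinear approximant the linearization of infinitely many constraints?

Claude

*Autonomous unpublished manuscript*

## Problem statement and linearizable approximants

We are concerned with the program

$$\min\{F(x)\mid x\in C,\ f_t(x)\le 0\ \ \forall t\in T\}.\tag{P}$$

Here $C\subset\mathbb R^n$ is compact and convex with diameter $D>0$, the index set $T$ is compact metric, and the data are continuous in $(t,x)$. We write $S\ne\emptyset$ for the admissible domain.

The method of feasible directions in [1] uses approximants $\Phi(x,\xi)$ and $\varphi_t(x,\xi)$, where $x\in S$ and $\xi\in C$. We take these to be jointly continuous in all arguments and convex in $\xi$. For each $x$ they equal $F(\xi)$ and $f_t(\xi)$ at $\xi=x$, and differ from them by $o(|\xi-x|)$, uniformly in $t$. Given $x^k\in S$ and a bound $\beta>0$, one chooses a solution $\xi^k$ of

$$\min_{\xi\in C,\ |\xi-x^k|\le\beta}\ \max\Big\{\Phi(x^k,\xi)-F(x^k),\ \max_{t\in T}\varphi_t(x^k,\xi)\Big\},\tag{1}$$

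and then a minimizer $x^{k+1}$ of $F$ on $[x^k,\xi^k]\cap S$. One may also fix $\alpha>0$ and omit from (1) all $t$ with $f_t(x^k)<-\alpha$. We call this the $\alpha$-rule.

The scheme goes beyond the classical linearization methods [2], [3] in two respects: it admits infinitely many constraints, and it admits nonlinear approximants. Infinitely many constraints can always be traded for a single one with the nonlinear approximant $\max_t\varphi_t$. We ask about the converse. *Is every nonlinear approximant just the ordinary linearization of a suitable infinite family of smooth functions?*

Give $C^1(\mathbb R^n)$ the metrizable topology of locally uniform convergence of values and gradients, and put

$$\ell_g(x,\xi)=g(x)+\nabla g(x)\cdot(\xi-x).$$

Until the last section, $S$ may be any nonempty compact subset of $C$. We call $\varphi:S\times C\to\mathbb R$ **linearizable** if there is a compact set $\Sigma\subset C^1(\mathbb R^n)$ such that

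$$\varphi(x,\xi)=\max_{g\in\Sigma}\ell_g(x,\xi)\qquad\forall x\in S,\ \xi\in C.\tag{2}$$

Compactness is what allows $\Sigma$ to serve as the index set in (P).

For instance, if $f\in C^1$ and $\mu>0$, the functions $y\mapsto f(y)-\mu|y-s|^2$, $s\in C$, produce the approximant $\ell_f(x,\xi)+\mu|\xi-x|^2$ from the example in [1]. The difficulty in general is that a function designed to supply one plane at one point also supplies a plane at every other point. All these planes must stay below $\varphi$.

By a *modulus* we mean a continuous nondecreasing function on $[0,\infty)$ which vanishes at $0$. Our assumptions are the following.

> **(A1)** $\varphi$ is continuous on $S\times C$. There are constants $L$ and $\mu\ge0$ such that, for all $x\in S$, the function $\varphi(x,\cdot)$ is $L$-Lipschitz and $\varphi(x,\cdot)-\mu|\cdot|^2$ is convex on $C$.
>
> **(A2)** There are a function $f$ on $C$ and a modulus $\omega$ such that $|\varphi(x,\xi)-f(\xi)|\le|\xi-x|\,\omega(|\xi-x|)$ on $S\times C$.

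Both are necessary for (2), with $\mu=0$ and some $\omega$. We say that $\varphi$ has *order* $1+s$ if one can take $\omega(r)=\text{const}\cdot r^s$. The answer to our question depends on the condition

$$\int_0^1\frac{\omega(r)^\nu}{r^2}\,dr<\infty,\qquad \nu=\begin{cases}2&\text{if }\mu>0,\\ 1&\text{if }\mu=0.\end{cases}\tag{3}$$

Under (A1) and (A2), condition (3) implies linearizability (Theorem 1). For every pair $(\mu,\omega)$ violating (3) there is a counterexample in the plane (Theorem 2). Thus **the critical order is $3/2$ for strongly convex approximants and $2$ for merely convex ones**, and the critical order itself does not suffice.

For $\mu>0$ we also characterize the approximants which come from families with uniformly Lipschitz gradients (Theorem 3). Finally, under the hypotheses of Theorem 1, we identify the scheme (1) with the linearization method for another description of the same program (Theorem 4).

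The closest earlier results known to us characterize the functions $f$ which are maxima of compact smooth families [4], [5], [6]. They give (2) on the diagonal $\xi=x$, but do not prescribe the tangent planes of the inactive members of the family. In the literature on Taylor-like models and hypodifferentials, linearized maxima and compositions serve as examples of the general notion [7], [8]. The theorems below run in the opposite direction.

## Construction of the family

In this section (A1), (A2) and (3) are assumed. Call $g\in C^1(\mathbb R^n)$ *subordinate* if $\ell_g\le\varphi$ on $S\times C$. For $p\in\mathbb R^n$ and $y\in S$ let

$$U(p,y)=\min_{\xi\in C}\,[\varphi(y,\xi)+p\cdot(y-\xi)].$$

Then $U(p,y)+p\cdot(\xi-y)$ is the highest plane of slope $p$ below $\varphi(y,\cdot)$. We shall realize these planes as tangent planes of subordinate functions, first approximately and then exactly.

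Choose a convex, strictly increasing $C^1$ function $\Omega$ on $[0,\infty)$ with $\Omega(0)=\Omega'(0)=0$ and

$$|\varphi(x,\xi)-f(\xi)|\le\Omega(|\xi-x|),\qquad \int_0^1\Big(\frac{\Omega(r)}r\Big)^\nu\frac{dr}{r^2}<\infty .\tag{4}$$

One choice is $\Omega(r)=r^3+\int_0^{2r}\omega(s)\,ds$. For $a>0$ define

$$E(a)=6\Omega(5a),\qquad N(a)=\begin{cases}D\,E(a)/a&(\mu=0),\\ (E(a)/a+\mu a)^2/(4\mu)&(\mu>0),\end{cases}$$

and put $N(0)=0$. The function $N$ is continuous and nondecreasing, and $N\ge E\ge\Omega>0$ on $(0,D]$. By (4), $N(s)/s^2$ is integrable at $0$. In particular,

$$N(a)/a\le2\int_a^{2a}N(s)s^{-2}ds\to0\qquad(a\to0).$$

Hence

$$\psi(a)=3\Omega(a)+3a\int_0^a\frac{N(s)}{s^2}\,ds$$

is of class $C^1$ on $[0,\infty)$, and

$$\psi(0)=\psi'(0)=0,\qquad\psi\ge3\Omega,\qquad a\psi'(a)-\psi(a)\ge3N(a).\tag{5}$$

Since $f$ may be irregular outside $S$, we replace it by the continuous function

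$$\tilde f(z)=\max_{x\in S}\,[\varphi(x,z)-2\Omega(|z-x|)],\qquad z\in C.$$

For every $y\in S$ we have

$$\varphi(y,z)-2\Omega(|z-y|)\le\tilde f(z)\le f(z)\le\varphi(y,z)+\Omega(|z-y|).\tag{6}$$

If $x$ attains the maximum defining $\tilde f(z)$, then

$$f(z)-3\Omega(|z-y|)\le\tilde f(z)\le f(z)-\Omega(|z-x|).$$

Since $3\Omega(r)\le\Omega(3r)$, it follows that

$$|z-x|\le3|z-y|\qquad\forall y\in S.\tag{7}$$

We now form a tilted infimal convolution, a device familiar from the regularizations of Moreau and of Lasry and Lions [9]:

$$G(p,y)=\min_{z\in C}\,[\tilde f(z)+p\cdot(y-z)+\psi(|y-z|)],\qquad p,y\in\mathbb R^n.$$

With a minimizer $z$ we associate $a=|y-z|$ and the $y$-gradient of the bracket,

$$q=p+\psi'(a)\,\frac{y-z}{a}\qquad(q=p\text{ if }a=0).$$

**Lemma 1:** *Let $y\in S$, and let $z$ be any minimizer.*

*a) $G(p,y)\ge U(p,y)+\Omega(a)$. If $a=0$, then $G(p,y)=U(p,y)$.*

*b) $G(p,y)+q\cdot(\xi-y)\le\varphi(y,\xi)-N(a)$ for all $\xi\in C$.*

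**Proof:** The inequality in a) follows from (6) and $\psi\ge3\Omega$.

Suppose $a=0$. Then $G(p,y)=\varphi(y,y)$. Minimality and (6) give

$$\varphi(y,\xi)+p\cdot(y-\xi)\ge\varphi(y,y)-o(|\xi-y|).$$

The left side is convex in $\xi$ and equals $\varphi(y,y)$ at $\xi=y$, so the remainder may be dropped. This proves a) and b) in this case.

Suppose $a>0$, and put

$$\Delta(\xi)=\varphi(y,\xi)-\varphi(y,z)-q\cdot(\xi-z).$$

First let $\xi\in C$ satisfy $|\xi-z|\le a$. For $0<\lambda\le1/4$ set $z_\lambda=z+\lambda(\xi-z)$, and let $x_\lambda$ attain the maximum in $\tilde f(z_\lambda)$. By (7), both $z$ and $z_\lambda$ lie within $4a$ of $x_\lambda$, and $\xi$ lies within $5a$ of $x_\lambda$. The minimality of $z$ and the convexity of $\varphi(x_\lambda,\cdot)$ yield

$$\lambda\,q\cdot(\xi-z)+o(\lambda)\le\tilde f(z_\lambda)-\tilde f(z)\le\lambda\,[\varphi(x_\lambda,\xi)-\varphi(x_\lambda,z)+2a\Omega'(4a)].$$

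By (4), replacing $x_\lambda$ by $y$ changes the bracket by at most $4\Omega(5a)$. Also $a\Omega'(4a)\le\Omega(5a)$. Dividing by $\lambda$ and letting $\lambda\to0$, we obtain $\Delta(\xi)\ge-E(a)$.

Next let $r=|\xi-z|>a$. The function $\Delta-\mu|\cdot-z|^2$ is convex and vanishes at $z$. Applying the preceding estimate at $z+(a/r)(\xi-z)$, we get

$$\Delta(\xi)\ge\mu r^2-r\,(E(a)/a+\mu a)\ge-N(a).$$

Thus $\Delta\ge-N(a)$ on all of $C$. By (5) and (6),

$$\begin{aligned}G(p,y)+q\cdot(\xi-y)&=\tilde f(z)+q\cdot(\xi-z)+\psi(a)-a\psi'(a)\\&\le\varphi(y,\xi)-\Delta(\xi)+\Omega(a)-3N(a)\\&\le\varphi(y,\xi)-N(a).\end{aligned}$$

q.e.d.

The function $G$ need not be differentiable. For $y\in S$, however, it can have corners only where the inequalities of Lemma 1 are strict, and there it can be smoothed. This idea comes from the construction of $C^1$ subsolutions of Hamilton–Jacobi equations by Fathi and Siconolfi [10]. For the mollification technique see also [11].

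**Lemma 2:** *There is $\Gamma\in C^1(\mathbb R^{2n})$ such that every $\Gamma(p,\cdot)$ is subordinate and $\Gamma\ge U$ on $\mathbb R^n\times S$. Wherever $\Gamma(p,y)=U(p,y)$, one has $\nabla_y\Gamma(p,y)=p$.*

**Proof:** Write $w=(p,y)$. Let $\partial G(w)$ be the convex hull of the vectors $(y-z,q)$, where $z$ runs through the minimizers. As a minimum of a compact $C^1$ family, $G$ is locally Lipschitz. The map $\partial G$ is compact-valued and upper semicontinuous, and it contains $\nabla G$ wherever the gradient exists. Moreover, $G$ is differentiable wherever the minimizer is unique.

The set $Z=\{w\in\mathbb R^n\times S\mid G(w)=U(w)\}$ is closed. It is nonempty, since it contains $(p,y)$ whenever $p$ is a subgradient of $\varphi(y,\cdot)$ at $y$. By Lemma 1a), the only minimizer at a point of $Z$ is $z=y$, so that $\nabla G(w)=V(w):=(0,p)$ there. On $(\mathbb R^n\times S)\setminus Z$, all minimizers have $a>0$.

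For $w\notin Z$ put $d(w)=\operatorname{dist}(w,Z)$ and

$$m(w)=d(w)+\sup\{|v-V(w')|:\ |w'-w|<d(w),\ v\in\partial G(w')\}.$$

The function $m$ is lower semicontinuous and tends to $0$ as $w$ tends to a point of $Z$. Let $\mathcal O$ consist of all triples $(w,u,v)$ with $w\notin Z$, $u\in\mathbb R$, $v=(v_1,v_2)\in\mathbb R^{2n}$ which satisfy

$$|u-G(w)|<d(w)^2,\qquad|v-V(w)|<m(w),$$

and, in case $y\in S$, also

$$u>U(w),\qquad u+v_2\cdot(\xi-y)<\varphi(y,\xi)\quad\forall\xi\in C.$$

Since $S$ and $C$ are compact, $\mathcal O$ is open. Its sections for fixed $w$ are convex. By Lemma 1 it contains $(w,G(w),v)$ whenever $w\notin Z$ and $v\in\partial G(w)$.

The gradient of a mollification of $G$ is an average of nearby gradients of $G$. Hence the complement of $Z$ can be covered by open balls $B_i$ not meeting $Z$, with numbers $\varepsilon_i>0$, such that all sufficiently fine mollifications $G_i$ of $G$ satisfy

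$$(w,\,G_i(w),\,\nabla G_i(w)+e)\in\mathcal O\qquad\text{for }w\in B_i,\ |e|\le\varepsilon_i .$$

After reindexing, take a smooth, locally finite partition of unity $\zeta_1,\zeta_2,\dots$ on the complement of $Z$, with $\zeta_i$ compactly supported in $B_i$. Choose $G_i$ so fine that, in addition,

$$|G_i-G|\,|\nabla\zeta_i|\le2^{-i}\varepsilon_j$$

for the finitely many $j$ such that $\operatorname{supp}\zeta_j$ meets $\operatorname{supp}\zeta_i$. Set $\Gamma=\sum_i\zeta_iG_i$ outside $Z$, and $\Gamma=G$ on $Z$. Outside $Z$,

$$\nabla\Gamma=\sum_j\zeta_j(\nabla G_j+e),\qquad e=\sum_i(G_i-G)\nabla\zeta_i,$$

and $|e|\le\varepsilon_j$ on $\operatorname{supp}\zeta_j$. By convexity, $(w,\Gamma(w),\nabla\Gamma(w))\in\mathcal O$.

The first two inequalities defining $\mathcal O$ show that $\Gamma$ is differentiable at the points of $Z$ with gradient $V$, and that $\nabla\Gamma$ is continuous there. The other two give the assertions outside $Z$. On $Z$ the assertions follow from the definition of $U$. q.e.d.

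The next lemma lets us correct a gradient at one point while keeping the other gradients of the correction near a prescribed segment. We write $e_1=(1,0,\dots,0)$.

**Lemma 3:** *Let $0<\gamma\le1$, and let $\eta$ be a concave modulus of class $C^1$ on $(0,\infty)$. There is $W\in C^1(\mathbb R^n)$ with $W(0)=0$, $\nabla W(0)=e_1$, $|\nabla W|\le2$ and the following property. At every $y$ where $W$ and $\nabla W$ do not both vanish, some $\theta\in[0,1]$ satisfies*

$$\eta(|y|)\le1-\theta,\qquad|\nabla W(y)-\theta e_1|\le2\gamma(1-\theta).\tag{8}$$

*If $\eta(r)=r$, then $\nabla W$ can be taken Lipschitz.*

**Proof:** Let

$$\chi(s)=\gamma\int_s^\infty\frac{\max\{1-u,0\}^2}{u+\delta}\,du,$$

with $\delta>0$ chosen so that $\chi(0)=1$. On $[0,\infty)$ this function is $C^2$, convex and nonincreasing, and it vanishes for $s\ge1$. We have $s|\chi'(s)|\le\min\{\gamma,\,1-\chi(s)\}$, and $s\le1-\chi(s)$ for $s\le1$.

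Write $y=(y_1,y')$ and put

$$R=(\gamma^{-2}y_1^2+|y'|^2)^{1/2}\ge|y|,\qquad s=\eta(R),\qquad W(y)=y_1\chi(s).$$

For $y\neq0$ let $\kappa=R\eta'(R)|\chi'(s)|$. Concavity gives $\kappa\le s|\chi'(s)|$, and

$$\partial_1W=\chi(s)-\kappa\,\frac{y_1^2}{\gamma^2R^2},\qquad|\nabla_{y'}W|=\kappa\,\frac{|y_1||y'|}{R^2}\le\gamma\kappa.$$

As $y\to0$ we have $\nabla W\to e_1$. So $W\in C^1$, and (8) holds at $0$ with $\theta=1$.

For $y\ne0$ take $\theta=\max\{\partial_1W,0\}\le\chi(s)$. Then $|\nabla_{y'}W|\le\gamma(1-\theta)$. If $\partial_1W\ne\theta$, then $\theta=0$ and $|\partial_1W|\le\kappa\le\gamma$. This gives the second inequality in (8), and with it $|\nabla W|\le2$. If $s\ge1$, then $W$ and $\nabla W$ vanish. Otherwise $\eta(|y|)\le s\le1-\chi(s)\le1-\theta$.

For $\eta(r)=r$ the support of $W$ is compact. Its Hessian is bounded on $\mathbb R^n\setminus\{0\}$, because $|\nabla^2R|=O(1/|y|)$. q.e.d.

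**Theorem 1:** *If (A1), (A2) and (3) hold, then $\varphi$ is linearizable.*

**Proof:** An $L$-Lipschitz convex function on $C$ has at every point a subgradient of norm at most $L$. Hence

$$\varphi(x,\xi)=\max_{|p|\le L}\,[U(p,x)+p\cdot(\xi-x)].$$

It therefore suffices to find, for each $x\in S$ and $|p|\le L$, a subordinate $g$ with

$$g(x)=U(p,x),\qquad\nabla g(x)=p,\tag{9}$$

in such a way that these functions form a relatively compact set. Its closure is then the required $\Sigma$.

Put

$$c=\Gamma(p,x)-U(p,x)\ge0,\qquad v=p-\nabla_y\Gamma(p,x),\qquad b=\Gamma(p,\cdot)-c.$$

These depend continuously on $(p,x)$. So the functions $b$ form a compact set, and $|v|\le\Lambda$ for some constant $\Lambda>0$. By Lemma 2, $c=0$ implies $v=0$. By compactness, $v\to0$ uniformly as $c\to0$.

For $y\in S$ and $\xi\in C$ we have

$$\ell_b(y,\xi)\le\varphi(y,\xi)-c,\qquad\ell_b(y,\xi)+v\cdot(\xi-y)\le\varphi(y,\xi)+\varepsilon(|y-x|),\tag{10}$$

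where $\varepsilon$ is a bounded modulus independent of $(p,x)$. The first inequality is Lemma 2. The second holds at $y=x$ by the definition of $U$, and in general by uniform continuity. Fix a concave modulus $\eta_0$, of class $C^1$ on $(0,\infty)$, with $\eta_0(r)\ge\varepsilon(r)+2\Lambda r$.

If $v=0$, take $g=b$. Otherwise determine the integer $j$ by $2^{-j}<c\le2^{1-j}$. Let $W_j$ be the function of Lemma 3 for

$$\eta=2^{j+1}\eta_0,\qquad\gamma=\min\{1,\ 2^{-j}/(4\Lambda D)\}.$$

Choose an orthogonal matrix $Q$ with $Qv=|v|e_1$, and set

$$g=b+h,\qquad h(y)=|v|\,W_j(Q(y-x)).$$

Then (9) holds.

Let $y\in S$ and $r=|y-x|$. If $h$ and $\nabla h$ vanish at $y$, then $\ell_g(y,\cdot)\le\varphi(y,\cdot)$ by (10). Otherwise take $\theta$ from (8). Since $|h(y)|\le2|v|r$, we obtain

$$\begin{aligned}\ell_g(y,\xi)\le{}&(1-\theta)\,\ell_b(y,\xi)+\theta\,[\ell_b(y,\xi)+v\cdot(\xi-y)]\\&+2|v|r+2\gamma(1-\theta)|v|\,|\xi-y|.\end{aligned}\tag{11}$$

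By (10) and the first inequality in (8),

$$\ell_g(y,\xi)-\varphi(y,\xi)\le-(1-\theta)c+\eta_0(r)+2^{-j-1}(1-\theta)\le(1-\theta)(2^{-j}-c)\le0.$$

So $g$ is subordinate.

Finally, consider a sequence of corrections $h$. Their indices $j$ are bounded below. If $j$ is constant along a subsequence, then $|v|$, $Q$ and $x$ converge along a further subsequence, and so does $h$. If $j\to\infty$, then $v\to0$. In that case $h\to0$ in $C^1(\mathbb R^n)$, because $h(x)=0$ and $|\nabla h|\le2|v|$. This proves relative compactness. q.e.d.

A function $g$ is subordinate exactly when it satisfies the Hamilton–Jacobi inequality $g(y)\le U(\nabla g(y),y)$ on $S$. The existence theorems for smooth subsolutions in [10], [12] assume a smooth, strictly convex Hamiltonian. Here $-U$ need have neither property, and we require a compact family of subsolutions with the prescribed values and gradients (9).

## Sharpness of the integral condition

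An individual approximant may violate (3) and still be linearizable, as $\ell_f$ is for every $f\in C^1$. As a condition on $\mu$ and $\omega$, however, (3) cannot be weakened.

**Theorem 2:** *Let $\mu\ge0$, and let $\omega$ be a modulus for which the integral in (3) diverges. On $S=C=[-1,1]^2$ there is an approximant of the convex function*

$$f(\xi)=\max\{\xi_1,0\}+\mu|\xi|^2$$

*which satisfies (A1) and (A2) with these $\mu$ and $\omega$, and is not linearizable.*

**Proof:** For $a>0$ put

$$m(a)=\min\{1,\omega(a/2)\},\qquad\sigma(a)=m(a)\sin(a^{-3}),$$

and put $\sigma(a)=0$ for $a\le0$. Define

$$\varphi(x,\xi)=\max\{\xi_1,\ \sigma(x_1)(\xi_2-x_2)\}+\mu|\xi|^2.$$

Clearly (A1) holds. Let $r=|\xi-x|$. If $x_1\le0$ or $r\le x_1/2$, then $\varphi(x,\xi)=f(\xi)$. Otherwise the error is at most $m(x_1)r\le r\omega(r)$. So (A2) holds.

Suppose (2) is true. For $0<s<1$, the function $\varphi(0,\cdot)=f$ is differentiable at the interior point $(-s,0)$. A member of $\Sigma$ attaining the maximum at $x=0$, $\xi=(-s,0)$ therefore has value $-\mu s^2$ and gradient $(-2\mu s,0)$ at the origin. By compactness, some $g_0\in\Sigma$ has $g_0(0)=0$ and $\nabla g_0(0)=0$. The function $g=g_0-\mu|\cdot|^2$ then satisfies

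$$\ell_g(y,\xi)\le\max\{\xi_1,\ \sigma(y_1)(\xi_2-y_2)\}+\mu|\xi-y|^2.\tag{12}$$

We use (12) at the points $y=(a,sa^2)$, where $0\le s\le1$ and $0<a\le a_0$. Here $a_0\le1/2$ is so small that $|\nabla g(y)|\le1/2$ at these points. With the convention $m^0=1$, take

$$\lambda=\frac1{2+12\mu},\qquad d=-\lambda\,m(a)^{\nu-1}\sin(a^{-3}),\qquad\xi=(\sigma(a)d,\ y_2+d)\in C.$$

Both entries of the maximum equal $\sigma(a)d$, and $|\xi-y|^2\le2a^2+3d^2$. Thus, at $y$,

$$a\,\partial_1g-g\ge-(1-\partial_1g)\,\sigma d+d\,\partial_2g-2\mu a^2-3\mu d^2 .$$

Now $-\sigma d=\lambda m^\nu\sin^2(a^{-3})$. Also $3\mu d^2\le-\sigma d/4$, because $3\mu\lambda\le1/4$ and either $\mu=0$ or $\nu=2$. Consequently

$$a\,\partial_1g-g\ge\frac\lambda4\,m^\nu\sin^2(a^{-3})-\lambda\,m^{\nu-1}\sin(a^{-3})\,\partial_2g-2\mu a^2.$$

Put

$$I(a)=\frac1a\int_0^1g(a,sa^2)\,ds,\qquad P(a)=g(a,a^2)-g(a,0)=a^2\int_0^1\partial_2g\,ds .$$

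Since $g(0)=0$, the function $I$ is bounded on $(0,a_0]$. Its derivative satisfies

$$\begin{aligned}I'(a)&=a^{-2}\int_0^1(a\,\partial_1g-g)\,ds+\int_0^12s\,\partial_2g\,ds\\&\ge\frac\lambda8\,\frac{m^\nu}{a^2}-\frac\lambda8\,a^2m^\nu\,\frac{\cos(2a^{-3})}{a^4}-\lambda\,m^{\nu-1}P\,\frac{\sin(a^{-3})}{a^4}-2\mu-1 .\end{aligned}$$

The two oscillating fractions have bounded primitives. Their factors $a^2m^\nu$ and $m^{\nu-1}P$ are of bounded variation on $(0,a_0]$. By partial integration, the integrals of these two terms over $[\varepsilon,a_0]$ stay bounded as $\varepsilon\to0$. The integral of $m^\nu/a^2$ tends to infinity. So $I(a_0)-I(\varepsilon)\to\infty$, a contradiction. q.e.d.

## Families with Lipschitz gradients

For strongly convex approximants, representation by a family with Lipschitz gradients can be characterized completely.

**Theorem 3:** *Let (A1) hold with $\mu>0$. A representation (2) in which the gradients of all $g\in\Sigma$ have a common Lipschitz constant exists if and only if, for some $M\ge0$,*

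$$|\varphi(x,\xi)-\varphi(y,\xi)|\le M|x-y|\,(|\xi-x|+|\xi-y|)\qquad\forall x,y\in S,\ \xi\in C.\tag{13}$$

**Proof:** If $\nabla g$ is $K$-Lipschitz, then

$$|\ell_g(x,\xi)-\ell_g(y,\xi)|\le K|x-y|\,(\tfrac12|x-y|+|\xi-y|).$$

So $\ell_g$ satisfies (13) with $M=2K$, and the inequality passes to maxima. This proves necessity.

Conversely, the right side of (13) is at most $2M(|\xi-x|^2+|\xi-y|^2)$. Hence

$$f(\xi)=\max_{x\in S}\,[\varphi(x,\xi)-2M|\xi-x|^2]$$

satisfies $|\varphi(x,\xi)-f(\xi)|\le2M|\xi-x|^2$. We construct $\tilde f$ and $G$ for the approximant

$$\varphi_0(x,\xi)=\varphi(x,\xi)-\tfrac\mu2|\xi-x|^2,$$

using the convexity constant $\mu/2$ and $\Omega(r)=Ar^2$, where $A=2M+\mu$. Then $N$ is a constant multiple of $a^2$, and $\psi(a)=Ka^2$ with $K\ge4A$.

The function $\tilde f+2A|\cdot|^2$ is a maximum of convex functions. So $J=\tilde f+K|\cdot|^2$ is strongly convex on $C$, and its conjugate $J^*$ has a Lipschitz gradient. Since

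$$G(p,y)=p\cdot y+K|y|^2-J^*(p+2Ky),$$

the gradient $\nabla_yG=q$ is Lipschitz in $y$, uniformly in $p$.

We keep the function $U$ belonging to $\varphi$. For $x\in S$ and $|p|\le L$ we again seek a function subordinate to $\varphi$ and satisfying (9). Put

$$c=G(p,x)-U(p,x),\qquad v=p-\nabla_yG(p,x),\qquad b=G(p,\cdot)-c .$$

Let $z$ be the minimizer in $G(p,x)$, and let $a=|x-z|$. By (6) for $\varphi_0$, we have $\tilde f(z)\ge\varphi(x,z)-3Aa^2$. Hence $c\ge Aa^2$, while $|v|=2Ka$. If $v=0$, take $g=b$.

Otherwise let $s=\sqrt c>0$. For $y\in S$ and $\xi\in C$ write $r=|y-x|$ and $X=s+|\xi-y|$. With $m=\min\{2/3,\mu\}$, Lemma 1b) for $\varphi_0$ gives

$$\ell_b(y,\xi)-\varphi(y,\xi)\le-s^2-\tfrac\mu2|\xi-y|^2\le-m\,sX.\tag{14}$$

There is also a constant $B\ge1$, independent of $(p,x)$, such that

$$|v|\le Bs,\qquad\ell_b(y,\xi)+v\cdot(\xi-y)-\varphi(y,\xi)\le B\,rX\quad\text{if }r\le s.\tag{15}$$

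The first inequality has just been shown. The left side of the second is nonpositive at $y=x$. In passing from $x$ to $y$, its middle term changes by at most $|v|r$. The other two terms satisfy estimates of the form (13), and $|\xi-x|+|\xi-y|\le2X$. This proves (15).

Let $W$ be given by Lemma 3 for $\eta(r)=r$ and $\gamma=m/(5B)$. With $Q$ as before, set

$$g=b+h,\qquad h(y)=\gamma s\,|v|\;W\!\Big(\frac{Q(y-x)}{\gamma s}\Big).$$

Then (9) holds. The Lipschitz constant of $\nabla h$ is at most $B/\gamma$ times that of $\nabla W$.

Where $h$ and $\nabla h$ vanish, (14) gives $\ell_g\le\varphi$. Elsewhere (8) gives $r\le\gamma s(1-\theta)\le s$, and (11) is valid. By (14) and (15),

$$\begin{aligned}\ell_g(y,\xi)-\varphi(y,\xi)&\le-(1-\theta)m\,sX+3B\,rX+2\gamma B(1-\theta)\,sX\\&\le(1-\theta)\,sX\,(5\gamma B-m)=0.\end{aligned}$$

So all the functions $g$ are subordinate, and their gradients have a common Lipschitz constant. By (9) and the Arzelà–Ascoli theorem, they form a relatively compact set. Its closure is the required $\Sigma$. q.e.d.

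For affine $\varphi(x,\cdot)$, inequality (13) is a form of the compatibility condition in the $C^{1,1}$ extension theorem of Whitney and Glaeser [13]. Theorem 3 is thus an extension theorem in which strongly convex functions take the place of Taylor polynomials. Related conditions on the dependence of a model on its base point are used as convergence hypotheses in [14], [15].

The following semialgebraic example shows that Theorem 3 fails for $\mu=0$.

**Example:** Let $S=C$ be the disc of radius $2$ about $0$ in $\mathbb R^2$, and put

$$\pi(x)=\frac{x}{\max\{1,|x|\}},\qquad\varphi(x,\xi)=(1-|\pi(x)|)\,|\xi|+\pi(x)\cdot\xi .$$

For $0<|x|<1$ the $x$-gradient is $\xi-|\xi|x/|x|$. For $|x|>1$ it is the component of $\xi$ orthogonal to $x$, divided by $|x|$. In both cases its norm is at most $2|\xi-x|$. So (13) holds with $M=2$, and

$$0\le|\xi|-\varphi(x,\xi)\le2|\xi-x|^2.$$

Nevertheless $\varphi$ is not linearizable, even without a Lipschitz requirement on the gradients.

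Indeed, (2) at $x=0$, $\xi=e_1$ would provide a subordinate $g$ with $g(0)=0$ and $\nabla g(0)=e_1$. Put $\varepsilon(y)=|y|-g(y)\ge0$. For a unit vector $u$ and $r,s\in[0,2]$ we have $\varphi(ru,su)=s$, and therefore

$$\varepsilon(ru)+(s-r)\,\tfrac{d}{dr}\varepsilon(ru)\ge0 .$$

Taking $s=0$ shows that $\varepsilon(ru)/r$ is nonincreasing in $r$. For $u=e_1$ this quotient tends to $0$ as $r\to0$, so $\varepsilon(e_1)=0$.

For $|y|=1$, subordination says that $\varepsilon(y)+\nabla\varepsilon(y)\cdot(\xi-y)\ge0$ on $C$. Hence $|\nabla\varepsilon(y)|\le\varepsilon(y)$. By Gronwall's inequality, $\varepsilon$ vanishes on the unit circle.

Finally, taking $s=2$ shows that $\varepsilon(ru)/(2-r)$ is nondecreasing. So $g(y)=|y|$ on the unit disc, which contradicts the differentiability of $g$ at $0$.

## Iterative scheme

We return to (P), with admissible domain $S$ and approximants as in the first section. For compact sets $\Sigma_0,\Sigma_1\subset C^1(\mathbb R^n)$ consider

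$$\min\Big\{\max_{g\in\Sigma_0}g(x)\ \Big|\ x\in C,\ g(x)\le0\ \ \forall g\in\Sigma_1\Big\}.\tag{P$'$}$$

The *linearized scheme* for (P′) replaces every $g$ in the direction problem by its tangent plane $\ell_g(x^k,\cdot)$, and keeps the line minimization. This is the method of Topkis and Veinott [3], written for a minimax objective.

We shall use Theorem 2 of [1]. It states that at a cluster point $\hat x$ of a sequence generated with the $\alpha$-rule, no $\xi\in C$ satisfies both $\Phi(\hat x,\xi)<F(\hat x)$ and $\varphi_t(\hat x,\xi)<0$ for all $t$ with $f_t(\hat x)=0$.

**Theorem 4:** *Suppose that $\Phi$ and $\varphi=\max_t\varphi_t$ each satisfy (A1), (A2) and (3), as approximants of $F$ and $f=\max_tf_t$. Then there is a program (P′) with admissible domain $S$ and with objective equal to $F$ on $S$, for which the following holds.*

*a) If no constraints are omitted, the scheme (1) and the linearized scheme generate exactly the same sequences.*

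*b) Suppose both approximants have $\mu>0$, and both schemes use the $\alpha$-rule with any $\alpha>0$. Then every sequence generated by one scheme is, from some index on, a sequence generated by the other.*

**Proof:** Theorem 1 gives families $\Sigma_0$ and $\Sigma_1$ representing $\Phi$ and $\varphi$. Their maxima equal $F$ and $f$ on $S$. We must still ensure that the points of $C\setminus S$ remain inadmissible.

Let $\xi\in C\setminus S$, let $x$ be a nearest point of $S$, and put $d=|\xi-x|$. By the equicontinuity of the gradients and (A2), there is a modulus $\omega_1$ such that

$$\max_{g\in\Sigma_1}g(\xi)\ge f(\xi)-d\,\omega_1(d)>-d\,\omega_1(d).$$

For $j\in\mathbb Z$ choose smooth functions $0\le\zeta_j\le1$ with $|\nabla\zeta_j|\le\text{const}\cdot2^j$. Let them equal $1$ where $\operatorname{dist}(\cdot,S)\in[2^{-j},2^{1-j}]$, and vanish where $\operatorname{dist}(\cdot,S)\notin[2^{-j-1},2^{2-j}]$. The sum

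$$\sum_j2^{1-j}\,\omega_1(2^{1-j})\,\zeta_j$$

is of class $C^1$, vanishes on $S$ together with its gradient, and is at least $d\,\omega_1(d)$ at $\xi$. Add it to every member of $\Sigma_1$. This preserves (2) and makes $S$ the admissible domain of (P′). The two direction problems now coincide, and so do the two line minimizations. This proves a).

For b), put

$$H(x,\xi)=\max\{\Phi(x,\xi)-F(x),\ \varphi(x,\xi)\}.$$

Let $\xi(x)$ be the unique minimizer of $H(x,\cdot)$ subject to $\xi\in C$ and $|\xi-x|\le\beta$, and let $\tau(x)$ be the minimum. Since $H(x,x)=0$, strong convexity gives $\mu|\xi(x)-x|^2\le-\tau(x)$.

Let $\{x^k\}$ be generated by either scheme. The quoted theorem applies to both, and shows that $H(\hat x,\cdot)\ge0$ at every cluster point. By compactness and continuity, $\tau(x^k)\to0$, and hence $\xi(x^k)-x^k\to0$.

For large $k$, uniform continuity now shows that all constraint approximants omitted by either scheme are below $-\alpha/2$ near $\xi(x^k)$, whereas $\tau(x^k)>-\alpha/2$. Both truncated direction problems therefore agree with the full one near $\xi(x^k)$. Being convex, both have $\xi(x^k)$ as their only solution. q.e.d.

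The hypotheses under which Theorem 3 of [1] gives a linear rate make $\Phi$ and $\varphi$ strongly convex approximants of order $2$. For compact $C$ and uniformly Lipschitz approximants, Theorem 4 therefore covers all these schemes. Each of them is the linearization method for another, generally nonconvex, description of the program. The hypotheses for the rate $O(1/k)$ in the same theorem admit more: they are satisfied by the Example, taken as an approximant of $F(\xi)=|\xi|$.

The obstruction in Theorem 2 and in the Example also shows in the search directions. Suppose a compact family with maximum $f$ on $C$ gave the same minimizers over $C$ for

$$\max_g\ell_g(x,\xi)-p\cdot\xi\qquad\text{and}\qquad\varphi(x,\xi)-p\cdot\xi,$$

for all $x$ and $p$. For fixed $x$, the conjugates of the two approximants would have the same subdifferential, so the approximants would differ by a constant. Setting $\xi=x$ shows that this constant is zero, and (2) would follow. Hence no such family reproduces the direction step of these approximants for all linear perturbations of the objective.
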